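# A Short Proof of the Regret Bound for Dynamic Model Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Kamp, Boley, Keren, Schuster, and Sharfman: the squared regret of partial averaging over static averaging is at most $\Delta/(b\gamma^2)$. The proof expands one square and applies the decomposition of a second moment into mean and variance. One hypothesis has to be made precise. The original definition expresses proportionality of update and loss by a one-sided inequality, and we show that the theorem is false under this literal reading. We prove the bound, with the same constant, under a condition weaker than the one the original argument actually uses. It covers all update rules worked out in the original paper. The constant is optimal.

## 1 Introduction

We study systems of online learners that process separate data streams and occasionally average their models. Static protocols communicate every $b$ rounds [Dekel et al., 2012]. Kamp et al. [2014] save communication by averaging only as much as is needed to bring the variance of the models below a threshold $\Delta$. Their main result (Thm. 5 there) bounds the price of this saving: for convex updates that are proportional to the loss with constant $\gamma$, the mean squared difference between the losses of the two protocols is at most $\Delta/(b\gamma^2)$.

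The original proof tracks the mean squared distance between the two runs through a synchronization lemma and an update lemma. The update lemma imports an inequality for projections [Nesterov, 2003], applies it before and after the update, argues that both applications involve the same projected points, and subtracts one from the other. Later work cites these lemmas [Kamp et al., 2016], follows the same scheme [Kamp et al., 2018], or restates the same hypotheses [Kamp et al., 2019]. We know of no simpler published proof, although we have not compared with the workshop version [Boley et al., 2013] or the dissertation of Kamp [2019].

In this work, we keep the potential function of Kamp et al. and compute its changes directly, citing no result. The ingredients are classical. Our update step is the standard calculation for relaxed projections [Bauschke and Combettes, 2017], and operators of this kind were used to analyze periodic averaging by Malinovsky et al. [2020].

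We do not prove the statement exactly as printed, because it is false: its hypothesis bounds each loss from above but does not control the difference of two losses. We state the condition that is needed and verify it for the original update rules (Sec. 2.2). We then prove the bound (Sec. 3.1) and derive what remains true under the printed hypothesis (Sec. 3.2). A single example shows both that the constant is optimal and that a correction is unavoidable (Sec. 4).

## 2 Preliminaries

This section recalls the setting of Kamp et al. [2014] and the two elementary facts, Eqs. (1) and (3), on which the proof rests.

### 2.1 Distributed Online Prediction

There are $k$ **local learners**. In round $t=1,\dots,T$, learner $l$ holds a model $w_{t,l}\in\mathbb R^n$ and receives an example $(x_{t,l},y_{t,l})$. It suffers the **loss** $f(w_{t,l},x_{t,l},y_{t,l})\ge 0$ and applies an **update rule** $\varphi$. A **synchronization operator** then acts on the **model configuration**, i.e., on the tuple of all $k$ models. We write $\varphi(W_t)$ for the configuration after the local updates, and we omit the example from the notation when it is clear.

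The **squared regret** between two sequences of configurations on the same examples is

$$R(\mathbf D,\mathbf S)=\frac1T\sum_{t=1}^T\frac1k\sum_{l=1}^k\bigl(f(d_{t,l})-f(s_{t,l})\bigr)^2 .$$

All our upper bounds hold for every sequence of examples.

### 2.2 Loss-Proportional Convex Update Rules

Let $P$ be the projection onto a nonempty closed convex set $\Gamma\subseteq\mathbb R^n$, and call $r(w)=w-P(w)$ the **residual** of $w$. Then

$$\langle r(w),\,P(w)-z\rangle\ge 0\qquad\text{for all } z\in\Gamma. \tag{1}$$

Indeed, the segment from $P(w)$ to $z$ lies in $\Gamma$. Hence $\|r(w)+\lambda(P(w)-z)\|^2$ is minimal over $\lambda\in[0,1]$ at $\lambda=0$, and its derivative there is nonnegative.

**Definition 1** *Let $\gamma>0$, and let each example determine a set $\Gamma$ as above and a step size $\tau\in(0,1]$. We consider the following conditions, each required for all examples and all $v,w\in\mathbb R^n$:*

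- *(i) $\|w-\varphi(w)\|\ge\gamma f(w)$;*
- *(i′) $\gamma^2(f(v)-f(w))^2\le\tau(2-\tau)\,\|r(v)-r(w)\|^2$;*
- *(ii) $\varphi(w)=w-\tau\, r(w)$.*

Kamp et al. define **$f$-proportional convex updates** by (i) and (ii). When the update length really is proportional to the loss, these imply (i′) with the same $\gamma$. To see this, let $f(w)=\kappa\|r(w)\|$, where $\kappa\ge0$ may depend on the example. If $r$ vanishes identically, (i′) is trivial. Otherwise (i) and (ii) give $\gamma^2\kappa^2\le\tau^2\le\tau$, so

$$\gamma^2(f(v)-f(w))^2\;\le\;\tau\bigl(\|r(v)\|-\|r(w)\|\bigr)^2\;\le\;\tau(2-\tau)\,\|r(v)-r(w)\|^2 . \tag{2}$$

This covers all rules worked out in the original paper: the passive aggressive updates of Crammer et al. [2006], their variant with denominator $\|x\|^2+1/(2C)$, and gradient descent on the corresponding squared losses with a learning rate allowed by (ii). In each case $\Gamma$ is the zero set of $f$. We have $\kappa=\|x\|$ for the hinge and $\epsilon$-insensitive losses, and $\kappa=1$ for the uni-class loss.

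For a general loss, the first inequality of (2) is exactly the last step in Eq. (3) of Kamp et al. [2014]. It is attributed there to (i), from which it does not follow. The second inequality of (2) always holds. Thus, (i′) is satisfied whenever that step of the original proof is valid.

### 2.3 Static Averaging

A configuration $W=(w_1,\dots,w_k)$ has **mean** $\overline W=\frac1k\sum_l w_l$ and **variance** $\delta(W)=\frac1k\sum_l\|w_l-\overline W\|^2$. Since the deviations from the mean sum to zero, its **second moment** is

$$Q(W):=\frac1k\sum_{l=1}^k\|w_l\|^2=\|\overline W\|^2+\delta(W). \tag{3}$$

The **static averaging operator** $\sigma$ with batch size $b$ replaces every model by the mean in rounds divisible by $b$. In other rounds it does nothing.

## 3 Dynamic Synchronization

We first prove the regret bound and then return to the printed condition (i).

### 3.1 Partial Averaging

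**Definition 2** (Kamp et al. [2014]) *A **partial averaging operator** $\sigma_\Delta$ with threshold $\Delta>0$ and batch size $b$ acts only in rounds divisible by $b$. In these rounds it returns a configuration with unchanged mean and with variance at most $\Delta$.*

We start both protocols from a common configuration in round 1, as in the original algorithms. (The original theorem labels this configuration $D_0=S_0$ but starts its recursion at $t=1$.)

**Theorem 3** *Let $\varphi$ satisfy (i′) and (ii). Let $D_1=S_1$, $D_{t+1}=\sigma_\Delta(\varphi(D_t))$, and $S_{t+1}=\sigma(\varphi(S_t))$, with the same examples and the same batch size $b$. Then*

$$R(\mathbf D,\mathbf S)\le\frac{\Delta}{b\gamma^2}.$$

*Proof.* We follow the second moment $Q(D-S)$ of the gap between the two runs, which is initially zero.

*Update.* At a node with models $d$ and $s$, put $e=d-s$ and $u=r(d)-r(s)$. Then $e-u=P(d)-P(s)$, so (1) gives

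$$\langle u,e-u\rangle=\langle r(d),P(d)-P(s)\rangle+\langle r(s),P(s)-P(d)\rangle\ge0 .$$

The update turns $e$ into $e-\tau u$. Expanding the square and using (i′),

$$\|e-\tau u\|^2=\|e\|^2-\tau(2-\tau)\|u\|^2-2\tau\langle u,e-u\rangle\le\|e\|^2-\gamma^2(f(d)-f(s))^2 .$$

Averaging over nodes and summing over rounds, the updates lower $Q$ by at least $\gamma^2\,T\,R(\mathbf D,\mathbf S)$ in total.

*Synchronization.* In a round divisible by $b$, both operators preserve the mean, so the mean of the gap is unchanged. Afterwards all static models coincide, so the gap has variance $\delta(D_{t+1})\le\Delta$. By (3), $Q$ rises by at most $\Delta$.

There are at most $T/b$ synchronizations and $Q$ is never negative. Hence $\gamma^2\,T\,R(\mathbf D,\mathbf S)\le T\Delta/b$. □

The proof looks at projections only before the update. It therefore needs neither the identity $P(\varphi(w))=P(w)$ nor a second projection inequality at the updated models. It also avoids the original subtraction of two inequalities of the same direction, which is not a valid inference, although its conclusion is true. Eq. (3) replaces both the cross-term calculation and the use of Jensen's inequality in the original synchronization lemma.

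Shifting regret bounds transfer from the static to the dynamic protocol. Since $\sqrt R$ is a Euclidean distance between arrays of losses, every reference sequence $\mathbf U$ satisfies

$$\sqrt{R(\mathbf D,\mathbf U)}\le\sqrt{R(\mathbf S,\mathbf U)}+\sqrt{\Delta/(b\gamma^2)} .$$

### 3.2 Consequences under the Printed Definition

This subsection is not needed for Thm. 3 or for the rules of Sec. 2.2. It shows that the printed hypotheses also suffice for convex losses of linear prediction that are not proportional to the residual.

**Corollary 4** *Let $\varphi$ satisfy (i) and (ii). Suppose that, for each example, $x\ne0$, $f(w)=h(\langle w,x\rangle)$ with $h$ convex, and $\Gamma=\{w:\langle w,x\rangle\in I\}$ for a closed, possibly unbounded, interval $I$. Then the runs of Thm. 3 satisfy $R(\mathbf D,\mathbf S)\le\Delta/(b\gamma^2)$.*

*Proof.* We check (i′). After rescaling $I$ and the argument of $h$, we may assume $\|x\|=1$. Then (i) reads $0\le\gamma h(z)\le\tau\operatorname{dist}(z,I)$, so $h$ vanishes on $I$. All chords of $\gamma h$ have slope in $[-\tau,\tau]$, because by convexity a steeper chord would force $\gamma h$ to exceed this upper bound far out.

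Let $L$ be the length of the part outside $I$ of the interval between $\langle v,x\rangle$ and $\langle w,x\rangle$. The two facts above give $\gamma|f(v)-f(w)|\le\tau L$. The residual of a model is $x$ times the signed offset of its score from $I$, so $L=\|r(v)-r(w)\|$. Since $\tau^2\le\tau(2-\tau)$, condition (i′) follows. □

For an arbitrary loss, (i) and (ii) still give a one-sided guarantee. The loss $\tilde f(w)=\|w-\varphi(w)\|/\gamma$ dominates $f$ by (i), and it satisfies (i′) by (2). Applying Thm. 3 to $\tilde f$ and using the triangle inequality, we obtain

$$\Bigl(\frac1{kT}\sum_{t,l}f(d_{t,l})^2\Bigr)^{1/2}\le\Bigl(\frac1{kT}\sum_{t,l}\tilde f(s_{t,l})^2\Bigr)^{1/2}+\sqrt{\frac{\Delta}{b\gamma^2}} .$$

## 4 Evaluation on a Two-Node Example

We now evaluate one pair of runs under two losses. Take $k=2$, $n=1$, $x=1$, and $\varphi(w)=y$. This is passive aggressive regression with $\epsilon=0$, so (ii) holds with $\Gamma=\{y\}$ and $\tau=1$. Let $\Delta=a^2$ with $0<a<1/2$, and let $\sigma_\Delta$ average only when the variance exceeds $\Delta$. All models start at $0$, and the labels in round $t$ are

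$$(y_{t,1},y_{t,2})=(t-1-a,\;t-1+a).$$

After the updates of round $t$, both protocols hold exactly this pair of models. Its variance is $\Delta$, so the dynamic protocol never averages. The two runs differ in round $t+1$ only if $b$ divides $t$, in which case $S_{t+1}=(t-1,t-1)$. In such a round the absolute errors are $(1,1)$ for the dynamic protocol and $(1-a,1+a)$ for the static one. There are $m=\lfloor (T-1)/b\rfloor$ such rounds.

### 4.1 Absolute Loss: The Constant Is Optimal

The loss $f(w)=|w-y|$ satisfies (i) and (i′) with $\gamma=1$. It gives $R(\mathbf D,\mathbf S)=m\Delta/T$, which tends to $\Delta/b$ as $T\to\infty$. The constant in Thm. 3 therefore cannot be lowered for any batch size.

### 4.2 Threshold Loss: The Printed Condition Is Insufficient

Let $f(w)=1$ if $|w-y|\ge1$, and $f(w)=0$ otherwise. Since $f(w)\le|w-y|$, the printed conditions (i) and (ii) hold with $\gamma=1$. In each of the $m$ rounds the losses are $(1,1)$ and $(0,1)$. Hence

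$$R(\mathbf D,\mathbf S)=\frac{m}{2T}\;\longrightarrow\;\frac1{2b}>\frac\Delta b .$$

The regret does not depend on $\Delta$, so no constant factor repairs the printed statement. Requiring continuity does not help either: interpolating $f$ linearly between the errors $1-a$ and $1$ preserves (i) and the regret.

Two rounds already suffice. For $b=1$, $T=2$, and $a=1/10$, the regret is $1/4$ and the claimed bound is $1/100$. This instance also applies to the concrete protocol of Kamp et al. (Alg. 2 there), whose local conditions hold after the first round. If each node draws its label independently and uniformly from the two values of the round, the instance occurs with probability $1/16$. The expected regret is then at least $1/64$, so the printed statement fails in expectation as well.

## 5 Conclusion

The regret bound for partial averaging follows from two observations about the gap between the runs. An update lowers its second moment by at least $\gamma^2$ times the mean squared loss difference, and a synchronization changes only its variance. This gives the optimal bound $\Delta/(b\gamma^2)$ for the original update rules and for every partial averaging operator. Extensions to other losses should check a condition on loss differences such as (i′), since a lower bound on the update length is not enough.
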